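# The highest liquidation barrier in pairs trading with opportunity cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor in a pair trade holds a mean-reverting spread, pays an opportunity cost at rate $c$, and must sell at a stop-loss level $B<0$. For a Gaussian Ornstein–Uhlenbeck spread with mean $0$ and reversion speed $\mu$, Lindberg showed that the optimal liquidation barrier lies below $|B|$. We ask how far this bound can be lowered when the noise is an arbitrary symmetric Lévy process with finite mean. Let $\kappa=c/(\mu|B|)\in(0,1)$. We prove that immediate liquidation is always optimal above $(1-2\kappa)|B|$. As $\kappa\to0$, the lowest level with this property for every such noise is
$$|B|\Big(1-(2+o(1))\sqrt{\kappa\log(1/\kappa)}\Big).$$
Rare jumps of size just under $|B|$ are asymptotically extremal. For Gaussian noise we find the corresponding gap below $|B|$, which is far larger, and we show that the barrier is monotone in the volatility if and only if $\kappa\ge1/6$.

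*Keywords:* Optimal stopping; pairs trading; opportunity cost; Lévy process; reflection

*2020 Mathematics Subject Classification:* Primary 60G40; 91G80. Secondary 60G51

## 1. Introduction

A pair trade is a bet that the spread between two related assets will return to its usual level. The position is normally protected by a stop-loss, and the investor must decide when to take the profit. It can pay to hold on after the spread has passed its mean, since a fall will probably be recovered. Waiting has two costs, however: the stop-loss may be triggered, and the capital cannot be used elsewhere. We ask how high the spread can be while waiting is still rational.

Ekström, Lindberg and Tysk [2] solved the liquidation problem for a Gaussian Ornstein–Uhlenbeck spread and studied its dependence on the parameters. Lindberg [8] added an opportunity cost. He proved that the optimal barrier lies in $(-c/\mu,|B|)$ when $c<\mu|B|$, and remarked without proof that it is not monotone in the volatility. Entry decisions and transaction costs are treated in [6]. Less is known when the spread jumps. Larsson, Lindberg and Warfheimer [5] consider symmetric compound Poisson jumps and $c=0$. They prove a verification theorem and compute the barrier numerically. Leung and Lu [7] find trading levels for Lévy-driven spreads by simulation. Christensen and Sohr [1] give sufficient conditions for a threshold rule to be optimal in general problems with running costs. We know of no earlier upper bound on the barrier that is uniform over jump distributions.

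Here the noise may be any symmetric Lévy process with finite mean. We show that Lindberg's bound $|B|$ survives, and we find the smallest possible gap below it as $\kappa=c/(\mu|B|)\to0$. In units of $|B|$, this gap is asymptotic to
$$2\sqrt{\kappa\log(1/\kappa)}\quad\text{over all such noises},\qquad \frac{\log\log(1/\kappa)}{2\log(1/\kappa)}\quad\text{over Gaussian noises}.$$

The first formula has an informal explanation. Take $\mu=|B|=1$, and suppose that excursions to the level $1-\delta$ occur at rate $r$. An investor waiting for this level gains from overshooting it. Overshoots beyond $1$ are paid for by their mirror images, which trigger the stop-loss, so the gain per unit time is at most about $\delta r$. Two downward excursions within time $\log(1/\delta)$ also trigger the stop-loss, at a cost of about $2$. Waiting therefore requires, to leading order,
$$\kappa\le\delta r-2r^2\log(1/\delta)\le\frac{\delta^2}{8\log(1/\delta)}.$$
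The main work is to prove this for all noises and all stopping rules. We do not assume that a threshold rule is optimal.

Section 2 states the problem. In Section 3 we prove a bound valid for every $\kappa\in[0,1)$, and in Section 4 the sharp asymptotic bound. Section 5 treats Gaussian noise and settles the dependence on the volatility.

## 2. The optimal stopping problem

By a *noise* we mean a Lévy process $Z$ such that $-Z$ has the same law as $Z$ and $\mathbb E|Z(1)|<\infty$. Its Gaussian coefficient is $\sigma\ge0$ and its Lévy measure is $\nu$. The spread satisfies
$$dX(t)=-\mu X(t)\,dt+dZ(t),\qquad \mu>0.$$
With $\tau_B=\inf\{t\ge0:X(t)\le B\}$, the value function is
$$V(x)=\sup_{\tau\le\tau_B}\mathbb E_x[X(\tau)-c\tau],$$
where $\tau$ ranges over integrable stopping times. For $Z=\sigma W$, with $W$ a Brownian motion, this is the problem in [8].

Replacing $X(t)$ by $X(t/\mu)/|B|$, we assume from now on that
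$$\mu=1,\qquad B=-1,\qquad c=\kappa.$$
Wald's identity gives
$$\mathbb E_x[X(\tau)-\kappa\tau]=x-\mathbb E_x\int_0^\tau(X(t)+\kappa)\,dt. \tag{1}$$
If $\kappa\ge1$, it is optimal to stop at once. For $0\le\kappa<1$ we define
$$b(Z)=\sup\{x:V(x)>x\},\qquad \beta(\kappa)=\sup_Z b(Z).$$
Thus $\beta(\kappa)$ is the lowest level above which immediate liquidation is optimal for every noise.

We write $X^y(t)=ye^{-t}+Y(t)$ for the spread started at $y$, where
$$Y(t)=Z(t)-\int_0^te^{-(t-s)}Z(s)\,ds, \tag{2}$$
and we put $S_a=\inf\{t\ge0:X(t)\ge a\}$.

## 3. The mirror bound

We compare the spread with a process reflected at the stop-loss and at the starting point. This is in the spirit of the restart description of the Gittins index [3] and the ladder-time method of [1].

For $d<u$ and $y\in[d,u]$, the spread reflected in $[d,u]$ is the $[d,u]$-valued solution of
$$R^y(t)=y-\int_0^tR^y(s)\,ds+Z(t)+K^d(t)-K^u(t).$$
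Here $K^d,K^u$ are nondecreasing, right-continuous and start at $0$. The measures $dK^d,dK^u$ are carried by $\{t:R^y(t)=d\}$ and $\{t:R^y(t)=u\}$, respectively. The Skorokhod map of an interval is well defined on càdlàg paths and Lipschitz in the uniform norm [4]. Picard iteration therefore gives a pathwise unique solution, which is strong Markov. It agrees with $X^y$ until $X^y$ leaves $(d,u)$. We regard $X$ itself as the case of infinite barriers.

**Lemma 1.** *Let $R_1,R_2$ be driven by the same noise, with barriers $d_i<u_i$. Put $D=R_1-R_2$ and $F=\{s>0:R_1(s)=d_1\text{ or }R_2(s)=u_2\}$. Then*
$$D(t)\le\sup\{e^{-(t-s)}D(s):s\in\{0\}\cup F,\ s\le t\}.$$

*Proof.* The function $\Delta(s)=e^sD(s)$ has finite variation, and the positive part of $d\Delta$ is carried by $F$. Let $A$ be its supremum over $(\{0\}\cup F)\cap[0,t]$. Suppose that $\Delta(t)>A$, and put $s=\sup\{r\le t:\Delta(r)\le A\}$. Then $(s,t]$ misses $F$, so $\Delta(s)\ge\Delta(t)>A$. Hence $s\notin\{0\}\cup F$, and $\Delta(s-)\ge\Delta(s)>A$. This contradicts the definition of $s$. ∎

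For finite barriers we have $D\le\max(d_1-d_2,u_1-u_2)$ on $F$. Hence reflected processes are nondecreasing in the starting point and in both barriers. With common barriers and $y\ge y'$,
$$0\le R^y(t)-R^{y'}(t)\le(y-y')e^{-t}.$$
By the Markov property, there is then a number $m(d,u)$ such that
$$|\mathbb ER^y(t)-m(d,u)|\le(u-d)e^{-t}. \tag{3}$$
Symmetry gives $m(-u,u)=0$.

Fix $x>-1$, and let $R$ be reflected in $[-1,x]$. Define
$$M=-m(-1,x),\qquad H(y)=\mathbb E\int_0^\infty(R^x(t)-R^y(t))\,dt .$$
Set $H(y)=H(-1)$ for $y<-1$ and $H(y)=0$ for $y>x$. The function $H$ is nonnegative and nonincreasing.

**Lemma 2.** *We have $M\le(1-x)^+/2$. For every integrable stopping time $\tau\le\tau_B$,*
$$\mathbb E_x\int_0^\tau(X(t)+M)\,dt\ge\mathbb E_xH(X(\tau)).$$

*Proof.* If $x\ge1$, then $m(-1,x)\ge m(-1,1)=0$. If $x<1$, let $R_1$ be reflected in $[-(1+x)/2,(1+x)/2]$. Lemma 1 gives $R_1-R^x\le(1-x)/2$, and the first claim follows from (3).

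The function $h(y)=\int_0^\infty(\mathbb ER^y(t)+M)\,dt$ is bounded and continuous, and $H=h(x)-h$ on $[-1,x]$. The process $h(R^x(t))+\int_0^t(R^x(s)+M)\,ds$ is a martingale. Optional sampling and dominated convergence give
$$\mathbb E\int_0^\tau(R^x(t)+M)\,dt=\mathbb EH(R^x(\tau)).$$
Apply Lemma 1 to $R^x-X^x$. This difference is negative whenever $R^x=-1$ before $\tau_B$. Hence
$$R^x(t)\le\max(X^x(t),-1),\qquad t\le\tau_B. \tag{4}$$
The second claim follows because $H$ is nonincreasing. ∎

**Theorem 1.** *Let $0\le\kappa<1$. For every noise, $V(x)=x$ for all $x\ge1-2\kappa$.*

*Proof.* Suppose that $V(x)>x$. By (1), there is an integrable $\tau\le\tau_B$ with
$$\mathbb E_x\int_0^\tau(X(t)+\kappa)\,dt<0. \tag{5}$$
Put $\Lambda=\mathbb E_xH(X(\tau))/\mathbb E_x\tau\ge0$. Lemma 2 gives
$$\kappa+\Lambda<M\le\tfrac12(1-x)^+. \tag{6}$$
Therefore $x<1-2\kappa$. ∎

In the original units, the level in Theorem 1 is $-B-2c/\mu$. This is the mirror image of the stop-loss in the break-even level $-c/\mu$.

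Symmetry cannot be weakened to mean zero. Take $k\in(\kappa,1)$ and $Z(t)=k(N(t)/\lambda-t)$, where $N$ is a Poisson process of rate $\lambda$. Until the first jump, $X(t)=-k+(x+k)e^{-t}$. Stopping at that jump gives, for $x>0$,
$$V(x)-x\ge(k-\kappa)/\lambda-(x+k).$$
This is positive for small $\lambda$, however large $x$ is.

## 4. The sharp bound

We begin with the example.

**Lemma 3.** *Let $0<\kappa\le1/e$ and $L=\log(1/\kappa)$. Let $Z$ be compound Poisson with jumps $\pm(1-\sqrt\kappa)$, each at rate $\lambda=\sqrt{\kappa/L}$. Then*
$$V(y)\ge1-2\sqrt{\kappa L}-3\sqrt\kappa,\qquad 0\le y<1.$$

*Proof.* Let $\zeta$ be the time of the first upward jump, and take $\tau=\zeta\wedge\tau_B$. Then $\mathbb E\tau\le1/\lambda$. The downward jumps are independent of $\zeta$, and their effects decay at rate $1$. Thus $\mathbb E[X(t-)^-\mid\zeta]\le\lambda$ for $t\le\zeta$, and
$$\mathbb EX(\zeta)\ge1-\sqrt\kappa-\lambda.$$

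On $\{\tau<\zeta\}$ the spread is negative throughout $[\tau,\zeta)$. Hence $X(\zeta)\le1$ and $X(\zeta)-X(\tau)\le2+X(\tau-)^-$. Summing over all downward jumps before $\zeta$ gives
$$\mathbb E[X(\tau-)^-;\tau<\zeta]\le\lambda\,\mathbb E\int_0^\zeta X(t)^-\,dt\le\lambda.$$

A jump triggers the stop-loss only if $X(\tau-)\le-\sqrt\kappa$. This requires an earlier downward jump within time $L/2$. The expected number of downward jumps before $\zeta$ is $1$, so $\mathbb P(\tau<\zeta)\le\lambda L/2$. Altogether,
$$V(y)\ge1-\sqrt\kappa-2\lambda-\lambda L-\kappa/\lambda.$$
Since $\lambda\le\sqrt\kappa$, the claim follows. ∎

We now show that no noise does asymptotically better. In Lemmas 4–8 we consider an arbitrary sequence of triples $(Z,\kappa,x)$ such that
$$V(x)>x,\qquad \delta:=1-x\to0.$$
Limits are taken along this sequence, and inequalities are asserted for all sufficiently late terms. Put
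$$\ell=\log(1/\delta),\qquad T=\ell^2,\qquad \eta=\ell^{-1/8}.$$

Choose $\tau$ satisfying (5). We may assume that
$$X(\tau)\notin(-1,-\tfrac14). \tag{7}$$
Indeed, $\kappa<\delta/2<1/4$, so waiting until the spread leaves this interval preserves (5). The extra time is integrable, because $X^y(2)>-1/4$ whenever $y>-1$ and $Y(2)\ge0$, and the latter event has probability at least $1/2$. We define $\Lambda$ using this $\tau$, so that (6) holds.

Let
$$\pi=\frac1{\mathbb E_x\tau}\,\mathbb E_x\int_0^\tau\mathbf 1(X(t)\le\tfrac14)\,dt.$$
By (5), $-\pi+(1-\pi)/4<0$, so $\pi>1/5$. Also put
$$\varphi(s)=\mathbb P_{1/4}(\tau_B\le s,\ \tau_B<S_{1/2}),\qquad \psi(s)=\mathbb P_{-1/4}(\tau_B\le s).$$

**Lemma 4.** *For every $s>0$, with division by zero read as $+\infty$,*
$$\Lambda\ \ge\ \min\Big\{H(-1),\frac{H(1/2)}{\psi(s)}\Big\}\frac{\pi\varphi(s)}s\ \ge\ \frac{H(1/2)\varphi(s)}{5s}.$$

*Proof.* Denote the minimum by $k$. Let $A_t$ be the event that $t<\tau$, that $X(t)\le1/4$, and that after time $t$ the spread reaches $(-\infty,-1]$ within time $s$ and before reaching $[1/2,\infty)$. By the Markov property and monotonicity in the starting point,
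$$\mathbb P_x(A_t)\ge\varphi(s)\,\mathbb P_x(t<\tau,\ X(t)\le\tfrac14).$$

The event $A_t$ is contained in $\{t<\tau\le t+s,\ X(\tau)<1/2\}\in\mathcal F_\tau$. On the latter event, (7) leaves two cases. If $X(\tau)\le-1$, then $H(X(\tau))=H(-1)$. If $-1/4\le X(\tau)<1/2$, then $H(X(\tau))\ge H(1/2)$ and $\mathbb P_x(A_t\mid\mathcal F_\tau)\le\psi(s)$. Thus
$$k\,\mathbb P_x(A_t)\le\mathbb E_x[H(X(\tau));\,t<\tau\le t+s].$$
Integrating over $t\ge0$ gives the first inequality. The second holds because $k\ge H(1/2)$ and $\pi>1/5$. ∎

The next lemma shows that a high barrier forces the noise to be quiet most of the time. Its proof uses a truncated-variance estimate of the kind in [9].

**Lemma 5.** *There is an absolute constant $\gamma>0$ such that*
$$\omega:=\mathbb P\Big(\sup_{t\le2T}|Y(t)|>\eta\Big)\le\exp(-\gamma\ell^{1/4}).$$
*Moreover, $\varepsilon:=\sigma^2+\int(z^2\wedge1)\,\nu(dz)\to0$.*

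*Proof.* Let $a=\ell^{-1/2}$, and let $\theta$ be the exit time of $Z$ from $(-a,a)$. Put
$$t_0=\min\big\{a/2,\ \inf\{t:\mathbb P(\theta\le t)\ge\tfrac12\}\big\}>0,\qquad p=\mathbb P(\theta\le t_0).$$
The event $\{\theta\ge t_0\}$ has probability at least $1/2$. On it, (2) gives $|Y|\le2a$ before $t_0$, so neither $R^{3/4}$ nor $R^{1/2}$ meets a barrier before $t_0$. Hence
$$H(1/2)\ge\tfrac12\int_0^{t_0}\tfrac14e^{-t}\,dt\ge t_0/16.$$

Let $n=\lceil3/a\rceil$. Consider $n$ successive stages, each ending when $Z$ has moved by at least $a$ from its value at the start of that stage. By symmetry, with probability $(p/2)^n$ every stage lasts at most $t_0$ and ends with a downward move. For $t\le\tau_B$ we have
$$X^{1/4}(t)\le\tfrac14+Z(t)+t.$$
On the event just described, the right side stays below $1/4+3a/2<1/2$ during the stages. At their end it is at most $1/4-na/2<-1$. Therefore $\varphi(nt_0)\ge(p/2)^n$.

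Lemma 4 and (6) now give $\delta/2\ge(p/2)^n/(80n)$. Since $n\le4\sqrt\ell$,
$$p\le2(40n\delta)^{1/n}\le3e^{-\sqrt\ell/4}.$$
In particular $p<1/2$, so $t_0=a/2$. A jump of size at least $2a$ forces an exit from $(-a,a)$, and hence
$$\nu(|z|\ge2a)\le4p/a. \tag{8}$$

Let $Z'$ be $Z$ with these jumps removed. Let $v$ be its variance per unit time and $\theta'$ its exit time from $(-a,a)$. Since $\{\theta>t_0\}\subset\{\theta'>t_0\}$,
$$va/4\le v\,\mathbb E(\theta'\wedge t_0)=\mathbb E\,Z'(\theta'\wedge t_0)^2\le9a^2.$$
Thus $v\le36a$. Together with (8), this shows that $\varepsilon\to0$.

Bernstein's maximal inequality for martingales with jumps bounded by $2a$ gives
$$\mathbb P\Big(\sup_{t\le1}|Z'(t)|>\frac\eta6\Big)\le2\exp\Big(-\frac{(\eta/6)^2}{2v+\frac43a\,(\eta/6)}\Big)\le2\exp\Big(-\frac{(\eta/6)^2}{74a}\Big).$$
Suppose that $\sup_{t\le1}|Z(j+t)-Z(j)|\le\eta/6$ for all integers $0\le j\le2T$. Applying (2) on each unit interval gives $|Y|\le(\eta/3)\big(1+(1-e^{-1})^{-1}\big)<\eta$ on $[0,2T]$. A union bound, (8) and $\eta^2/a=\ell^{1/4}$ complete the proof. ∎

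We call $\{\sup_{t\le2T}|Y(t)|\le\eta\}$ the *quiet event*.

**Lemma 6.** *Uniformly in $0<s\le2T$,*
$$\Lambda\ge(2-o(1))\,\frac{\mathbb P_{-1/4}(S_1\le s)}s.$$

*Proof.* We estimate the factors in Lemma 4. On the quiet event, reflected processes started in $[-1+2\eta,x-2\eta]$ meet no barrier before $T$. By monotonicity,
$$H(-1)\ge(1-\omega)(1+x-4\eta)(1-e^{-T})=2-o(1).$$
In the same way, $H(1/2)\ge1/2-o(1)$. Since $\psi(s)\le\omega$, the minimum in Lemma 4 is at least $2-o(1)$.

Next, fix a nonnegative $f\in C_b^2(\mathbb R)$ with $f(y)=(y^-)^3$ for $y\ge-1$. By symmetry, the generator of $Z$ applied to $f$ is
$$\frac{\sigma^2}2f''(y)+\frac12\int\big(f(y+z)+f(y-z)-2f(y)\big)\,\nu(dz),$$
which is at most $C\varepsilon$ for an absolute constant $C$. As $f(x)=0$, Dynkin's formula gives
$$0\le\mathbb E_xf(X(\tau))\le C\varepsilon\,\mathbb E_x\tau-3\,\mathbb E_x\int_0^\tau(X(t)^-)^3\,dt.$$
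By (5), $\mathbb E_x\int_0^\tau X^+dt\le\mathbb E_x\int_0^\tau X^-dt$. The Markov and Hölder inequalities then give $1-\pi\le4(C\varepsilon)^{1/3}\to0$.

Finally, the strong Markov property at $S_{1/2}$ and monotonicity give
$$\mathbb P_{1/4}(\tau_B\le s)\le\varphi(s)+\omega\,\mathbb P_{1/4}(\tau_B\le s).$$
By symmetry, $\varphi(s)\ge(1-\omega)\,\mathbb P_{-1/4}(S_1\le s)$. ∎

We now bound both $M$ and $\Lambda$ in terms of the excursion rate
$$r=q/T,\qquad\text{where } q=\mathbb P_{-1/4}(S_x\le T).$$

**Lemma 7.** *We have $M\le(1+o(1))\,\delta r+4\delta^3$.*

*Proof.* Let $\bar R$ and $R$ be reflected in $[-1,1]$ and $[-1,x]$, respectively, and start both at $-1/4$. Then $D=\bar R-R\ge0$. By (3), $\mathbb ED(t)\ge M-4\delta^3$ for $t\ge3\ell$. Hence
$$(T-3\ell)(M-4\delta^3)\le\mathbb E\int_0^TD(t)\,dt. \tag{9}$$
We have $D\le0$ when $\bar R=-1$, and $D\le\delta$ when $R=x$. Lemma 1 gives
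$$D(t)\le\delta\,\sup\{e^{-(t-s)}:s\le t,\ R(s)=x\},$$
where the empty supremum is $0$.

Let $\zeta$ be the first visit of $R$ to $x$. Then $R(\zeta+\cdot)$ is a copy of $R^x$. On the quiet event for this copy, (4) gives $R(\zeta+t)\le xe^{-t}+\eta<x$ for $2\eta\le t\le T$. On that event $\int_0^TD\,dt\le\delta(1+2\eta)$, and the integral never exceeds $\delta T$. Therefore
$$\mathbb E\int_0^TD(t)\,dt\le\delta\,(1+2\eta+T\omega)\,\mathbb P(\zeta\le T). \tag{10}$$

If $R$ reaches $x$ without first visiting $-1$, then $\zeta=S_x$. The probability that $R$ visits $-1$ before $x$, and by time $T$, is at most $\omega$. From $-1$ it is no more likely to reach $x$ within time $T$ than from $-1/4$. Hence
$$\mathbb P(\zeta\le T)\le q+\omega\,\mathbb P(\zeta\le T).$$
Combine this with (9), (10) and $T\omega\to0$. ∎

**Lemma 8.** *We have $\Lambda\ge(2-o(1))\,\ell r^2-2\delta^3$.*

*Proof.* Put $q'=\mathbb P_{1/4}(S_x\le\ell-1)$. For $t\le\ell-1$,
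$$X^x(t)-X^{1/4}(t)=(x-\tfrac14)e^{-t}\ge\delta.$$
So $\mathbb P_x(S_1\le\ell)\ge q'$, and the strong Markov property at $S_x$ gives
$$\mathbb P_{-1/4}(S_1\le T+\ell)\ge qq'. \tag{11}$$

To bound $q'$ from below, let $n=\lceil\ell^{4/5}\rceil$ and $w=\ell-1-2n$. Start $X$ at $-1/4$, and define
$$s_0=0,\qquad s_{j+1}=\inf\{t\ge s_j+w:X(t)\le\tfrac14\}.$$
If $S_x\le T$, then $s_j\le S_x<s_{j+1}$ for some $j\le T/w$. For this $j$, one of two events occurs.

- The spread reaches $[x,\infty)$ during $[s_j,s_j+\ell-1]$. Since $X(s_j)\le1/4$, this has probability at most $q'$.
- The spread stays in $(1/4,x)$ throughout $[s_j+w,s_j+w+2n]$. This has probability at most $\omega^n$, because on the quiet event $X^y(2)\le e^{-2}+\eta<1/4$ for all $y\le1$.

Thus $q\le(1+T/w)(q'+\omega^n)$. By Lemma 5, $\omega^n\le\exp(-\gamma\ell^{21/20})\le\delta^3$. It follows that
$$q'\ge(1-o(1))\,\ell r-\delta^3.$$
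Now use (11) and Lemma 6 with $s=T+\ell$. ∎

**Theorem 2.** *As $\kappa\to0$,*
$$1-\beta(\kappa)\ \sim\ 1-\sup_ZV(0)\ \sim\ 2\sqrt{\kappa\log(1/\kappa)},$$
*where both suprema are over symmetric Lévy processes with finite mean.*

*Proof.* Write $g(\kappa)=2\sqrt{\kappa\log(1/\kappa)}$. By Lemma 3, both $\beta(\kappa)$ and $\sup_ZV(0)$ are at least $1-g(\kappa)-3\sqrt\kappa$ for small $\kappa$.

Conversely, suppose that for some $k\in(0,1)$ there is a sequence $(Z,\kappa,x)$ with $\kappa\to0$, $V(x)>x$ and $\delta=1-x\le kg(\kappa)$. By (6) and Lemmas 7 and 8,
$$\kappa\le(1+o(1))\,\delta r-(2-o(1))\,\ell r^2+6\delta^3\le(1+o(1))\,\frac{\delta^2}{8\log(1/\delta)}.$$
The function $\delta^2/\log(1/\delta)$ is increasing, and $\log(1/(kg(\kappa)))\sim\frac12\log(1/\kappa)$. Hence $\kappa\le(k^2+o(1))\kappa$, a contradiction. This proves the claim for $\beta$.

Finally, $V$ is nondecreasing, since raising the starting point preserves the admissibility of a stopping time and raises its payoff. For small $\kappa$ we have $\beta(\kappa)>0$, so $V(0)\le V(y)=y$ for every $y>\beta(\kappa)$. Thus $\sup_ZV(0)\le\beta(\kappa)$. ∎

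Theorem 2 remains true within the class of [5], where $\sigma>0$ and the jumps are compound Poisson with a continuous, symmetric, compactly supported density. To see this, add $\sigma W$ to the noise in Lemma 3. Perturb the absolute jump sizes by $\sigma\xi_i$, where the $\xi_i$ are i.i.d. with a continuous, compactly supported density. As $\sigma\to0$, the paths converge uniformly on $[0,\zeta]$. The limiting path can reach $(-\infty,-1]$ only by a jump, and almost surely no jump lands exactly at $-1$. So $\zeta\wedge\tau_B$ is eventually unchanged, and the expected payoff converges by dominated convergence.

## 5. The Gaussian barrier

Let $0<\kappa<1$, $Z=\sigma W$ and $\alpha=2/\sigma^2$. Define
$$G(\alpha,x)=\iint_{-1<y<z<x}(z+\kappa)\,e^{\alpha(y^2-z^2)/2}\,dy\,dz.$$
By [8, Lemma 1, equation (5) and Theorem 1], the optimal barrier $b_\alpha=b(\sigma W)$ lies in $(-\kappa,1)$, and for $x>-1$ the sign of $G(\alpha,x)$ is that of $x-b_\alpha$. Direct integration shows that the same holds at $\alpha=0$ with $b_0=(1-3\kappa)/2$. By the implicit function theorem, $b_\alpha$ is continuous on $[0,\infty)$.

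The next proof uses the classical rule-of-signs argument for Laplace transforms.

**Lemma 9.** *Fix $x\in(-\kappa,1)$. Either $G(\cdot,x)>0$, or there are $t_1<t_2$ and a strictly convex $\Phi$ such that*
$$G(\alpha,x)=e^{\alpha t_1/2}\,\Phi\big(e^{\alpha(t_2-t_1)/2}\big).$$

*Proof.* The substitution $t=y^2-z^2$ gives $G=\frac12\int e^{\alpha t/2}\rho(t)\,dt$, with $\rho$ integrable and supported in $[-1,1]$. If $t<0$, only positive $z$ contribute. If $t>1-x^2$, the range of $z$ is empty or symmetric about $0$. In both cases $\rho(t)\ge0$. For $0<t<1-x^2$,
$$\rho(t)=\int_{-\sqrt{1-t}}^x\frac{z+\kappa}{\sqrt{z^2+t}}\,dz=\sqrt{x^2+t}-1+\kappa\Big(\operatorname{arsinh}\frac x{\sqrt t}+\operatorname{arcosh}\frac1{\sqrt t}\Big).$$
This has a nonnegative limit as $t\uparrow1-x^2$. Differentiating,
$$2t\sqrt{x^2+t}\;\rho'(t)=t-\kappa x-\kappa\sqrt{\frac{x^2+t}{1-t}}.$$
Multiply by the conjugate expression, which is positive. We find that $\rho'$ has the sign of the concave quadratic
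$$(t-2\kappa x)(1-t)-\kappa^2(1+x^2).$$
So on $(0,1-x^2)$ the function $\rho$ decreases, then increases, then decreases, with some stages possibly absent. Since it ends at a nonnegative value, the set $\{\rho<0\}$ is empty or an interval $(t_1,t_2)$.

In the first case $G>0$. In the second, put $s(t)=(t-t_1)/(t_2-t_1)$ and $\Phi(w)=\frac12\int w^{s(t)}\rho(t)\,dt$. Then $s(s-1)\rho\ge0$, strictly on $(t_1,t_2)$, so $\Phi''>0$. ∎

**Theorem 3.** *Let $Z=\sigma W$ with $\sigma>0$.*

(i) *If $1/6\le\kappa<1$, the barrier is strictly increasing in $\sigma$, with supremum $(1-3\kappa)/2$.*

(ii) *If $0<\kappa<1/6$, the barrier is strictly increasing up to some $\sigma^*\in(0,\infty)$ and strictly decreasing thereafter.*

(iii) *As $\kappa\to0$,*
$$1-\sup_{\sigma>0}b(\sigma W)\sim\frac{\log\log(1/\kappa)}{2\log(1/\kappa)}.$$

*Proof.* Let $0\le\alpha_1<\alpha_2<\alpha_3$ and $x=\min(b_{\alpha_1},b_{\alpha_3})$. Then $G(\cdot,x)\le0$ at $\alpha_1$ and $\alpha_3$, so Lemma 9 gives $G(\alpha_2,x)<0$. That is,
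$$b_{\alpha_2}>\min(b_{\alpha_1},b_{\alpha_3}). \tag{12}$$
With $h=1+b_0=3(1-\kappa)/2$ and $u=z+1$,
$$\partial_\alpha G(0,b_0)=\int_0^h\Big(u-\frac{2h}3\Big)\Big(\frac{u^2}2-\frac{u^3}3\Big)\,du=\frac{h^4}{360}\,(6\kappa-1).$$

If $\kappa\ge1/6$, Lemma 9 gives $G(\alpha,b_0)>0$, and hence $b_\alpha<b_0$, for all $\alpha>0$. By (12) with $\alpha_1=0$, the barrier is strictly decreasing in $\alpha$. This proves (i).

If $\kappa<1/6$, then $b_\alpha>b_0$ for small $\alpha>0$. Also $b_0>0$, so the function $\rho$ for $x=b_0$ is positive on $(1-b_0^2,1)$. Hence $G(\alpha,b_0)>0$ and $b_\alpha<b_0$ for large $\alpha$. The barrier therefore has an interior maximum, and (12) gives (ii).

For (iii), let $I(z)=\int_{-1}^ze^{\alpha y^2/2}\,dy$. Integration by parts gives
$$\alpha G(\alpha,x)=1+x+\kappa\alpha\int_{-1}^xe^{-\alpha z^2/2}I(z)\,dz-e^{-\alpha x^2/2}I(x).$$
Write $\asymp$ for equality up to positive absolute constants. For $\alpha\ge1$ and $z\in[0,1]$ we have $I(z)\asymp e^{\alpha/2}/\alpha$. So for $\alpha\ge1$ and $x\in[1/2,1]$, the sign of $G(\alpha,x)$ is that of
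$$A-e^{-\alpha x^2/2},\qquad\text{where } A\asymp\alpha e^{-\alpha/2}+\kappa\sqrt\alpha. \tag{13}$$

Put $L=\log(1/\kappa)$ and fix $k>1$. Take $\alpha=2L$ and $x=1-k(\log\alpha)/\alpha$. Then $e^{-\alpha x^2/2}\sim\kappa\alpha^k$ while $A\asymp\kappa\alpha$, so $b_\alpha>x$ for small $\kappa$. Hence the gap in (iii) is at most $(1+o(1))(\log L)/(2L)$.

Conversely, let $\alpha$ maximize the barrier, so that $b_\alpha\to1$ as $\kappa\to0$. Then $\alpha\to\infty$. Otherwise a finite limit point would satisfy
$$\int_0^1ze^{-\alpha z^2/2}\big(I(z)-I(-z)\big)\,dz=0,$$
which is impossible. The expression in (13) vanishes at $x=b_\alpha$. Its two terms in $A$ therefore give
$$1-b_\alpha\ge\frac{1-b_\alpha^2}2\ge\frac{\log\alpha-C}\alpha\qquad\text{and}\qquad \alpha\le(2+o(1))L,$$
for an absolute constant $C$. Since $(\log\alpha-C)/\alpha$ is eventually decreasing, (iii) follows. ∎

The failure of monotonicity in $\sigma$ noted in [8] thus occurs, for positive costs, exactly when $c<\mu|B|/6$. For each fixed $\kappa\in(0,1)$, Theorems 1 and 3 give $(1-3\kappa)/2\le\beta(\kappa)\le1-2\kappa$. We have not determined the exact value of $\beta(\kappa)$ at fixed $\kappa$.
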